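\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Inv}{\mathcal{I}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\kld}[2]{\mathrm{KL}\left[{#1}\,\|\,{#2}\right]}
\newcommand{\ELBO}{\mathcal{L}_{\mathrm{ELBO}}}
\newcommand{\ELL}{\mathrm{ELL}}
\newcommand{\qMix}{q_{\mathrm{mix}}}
\newcommand{\gMix}{g_{\mathrm{mix}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
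\DeclareMathOperator{\vect}{vec}

\title{On the role of continuous invariances in the collapse of\\ mean-field variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field variational Bayesian neural networks underfit severely when they are wide. Kurle et al.\ attributed this to invariances of the likelihood and proposed adding an \emph{invariance gap} to the evidence lower bound (ELBO). We determine what this correction achieves, at every depth, for the two basic continuous invariances of layered models. Correcting for rescaling does not help: a wide ReLU network still predicts with the prior, shifted by a multiple of the input norm. Correcting for rotations does: in wide linear networks, where the standard optimum reverts to the prior, the corrected ELBO finds the true posterior whenever the mean-field family can represent it at all. We prove that this happens exactly when the limiting posterior is Gaussian and its covariance lies in an explicit cone, which from two hidden layers on is the cone of separable matrices. Regression with arbitrary inputs is such a case. There a closed-form objective reaches the full weight-space posterior with KL error $O(1/K)$ at width $K$. We also find the limiting optimum for every other Gaussian posterior, and the limiting optimal ELBO for general likelihoods when there is one hidden layer, as in the query--key product of an attention head.
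\end{abstract}

\section{Introduction}
Two results on the Gaussian mean-field approximation of Bayesian neural networks (BNNs) point in opposite directions. \citet{farquhar} showed that depth allows independent weights to represent strongly correlated distributions over functions. \citet{coker} showed that the ELBO does not select these distributions: for odd activations, including the identity, its maximiser reverts to the prior predictive as the width grows. \citet{kurle} proposed that invariances of the likelihood account for the difference. Averaging an approximation over the invariances leaves its predictions unchanged and raises its ELBO by an amount that they call the invariance gap. For translations in a one-layer linear model with a single input vector, they showed that the corrected objective recovers the true posterior. They left the correction of layered models, and of other invariances, to future work.

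This work asks whether their explanation holds in layered models, and for which invariances. We treat the two basic continuous ones: the rescaling of a ReLU unit, and the rotation of a hidden space that lies between two linear maps. The second occurs in deep linear networks, matrix factorisation and attention heads. Rescalings need not preserve volume, which the framework of \cite{kurle} requires, so Sec.~\ref{sec:group} first defines the correction for a general group.

In Sec.~\ref{sec:rescaling} we show that rescaling is not responsible for the collapse. At every depth, the best possible correction leaves a wide ReLU network with its prior uncertainty and with one learnable feature per output.

Sec.~\ref{sec:rotation} contains the main result, which confirms the explanation of \cite{kurle} for linear networks of every depth. If \emph{any} sequence of mean-field distributions has the correct limiting predictions, then the optimum of the rotation-corrected ELBO converges to the true posterior, in KL divergence over all weights. We characterise these posteriors completely. With one output they include every Gaussian posterior, even with a single hidden layer. With several outputs there are Gaussian posteriors that no depth, width or objective can reach, and the corrected ELBO then finds the closest distribution that can be reached. We also give an objective for this layered model that is as easy to evaluate as the standard ELBO. Sec.~\ref{sec:background} fixes the setting, and the proofs are in the appendices.

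\section{Background}\label{sec:background}
\paragraph{Network model.}
We consider bias-free networks with $L\ge2$ weight matrices, $d$ inputs, $c$ outputs and hidden width $K$:
\[
f(x)=K^{-1/2}W_Lz_{L-1},\qquad z_1=h(W_1x),\qquad z_l=h\big(K^{-1/2}W_lz_{l-1}\big)\quad(1<l<L).
\]
The activation is $h(t)=\max(t,\lambda t)$ with $\lambda\in[0,1]$, so $\lambda=0$ gives a ReLU network and $\lambda=1$ a linear network. The vector $w$ of all weights has the prior $p=\N(0,I)$. Throughout, $K\to\infty$ while $L$, $c$, $d$ and the dataset $\D$ stay fixed.

\paragraph{Likelihood.}
The likelihood $\ell$ is a continuous function of the outputs $F=(f(x^{(1)}),\dots,f(x^{(N)}))$. We assume that, for some constant $C$,
\begin{equation}\label{eq:likelihood}
-C(1+|F|)^C\le\ln\ell\le C .
\end{equation}
This covers Gaussian, Student, logistic and softmax likelihoods.

\paragraph{Variational treatment.}
A \emph{mean-field} distribution $q_0$ is a Gaussian on weight space with diagonal covariance. Its variances are positive unless stated otherwise. With $\ELL(q)=\E_q\ln\ell$, the ELBO of a distribution $q$ is
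\[
\ELBO(q)=\ELL(q)-\kld{q}{p}=\ln p(\D)-\kld{q}{p(\cdot\mid\D)} .
\]

\section{Invariance-abiding approximation for a general group}\label{sec:group}
Let $G$ be a group of linear maps of weight space that leave $f$ unchanged, and let $\Inv$ be the $\sigma$-algebra of $G$-invariant Borel sets. Following \cite{kurle}, we regard $g_0=q_0/p$ as an approximate likelihood and average it over the invariances. We weight this average by the prior:
\[
\gMix:=\E_p[g_0\mid\Inv],\qquad \qMix:=p\cdot\gMix,\qquad R(q_0):=\kld{\qMix}{p}.
\]
If $G$ is compact and preserves $p$, then $\qMix$ is the law of $gw$, where $w\sim q_0$ and $g$ is an independent Haar-distributed element of $G$. This is the mixture used in \cite{moore,kurle,gelberg}.

\paragraph{Invariance gap.}
By construction, $\qMix$ and $q_0$ agree on $\Inv$, so they give $f$ the same law. Since $\gMix$ is invariant, also $R(q_0)=\E_{q_0}\ln\gMix$. The identity of \cite{kurle} therefore holds for every group:
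\begin{equation}\label{eq:gap}
\ELBO(\qMix)=\ELL(q_0)-R(q_0)=\ELBO(q_0)+\kld{q_0}{\qMix}.
\end{equation}
We call \eqref{eq:gap} the \emph{corrected ELBO}. A sequence of mean-field distributions is \emph{optimal} if its corrected ELBO is within $o(1)$ of the supremum at width $K$.

\paragraph{Tightness of the correction.}
The regulariser $R(q_0)$ is the KL divergence between the restrictions of $q_0$ and $p$ to $\Inv$. By data processing, it is at least the divergence between the two laws of any invariant statistic. For the same reason, no other way of moving the mass of $q_0$ along the orbits of $G$ gives a higher ELBO than $\qMix$.

\paragraph{Data-related bound.}
The prior moments of $F$ are bounded in $K$. Comparing with $q_0=p$, as in \cite{coker,kurle}, shows that every optimal sequence satisfies
\begin{equation}\label{eq:databound}
R(q_0)\le\sup\ln\ell-\ELL(p)+o(1)=O(1).
\end{equation}

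\section{Rescaling invariance in ReLU networks}\label{sec:rescaling}
Let $G$ consist of the maps $W_l\mapsto D_lW_lD_{l-1}^{-1}$, where $D_1,\dots,D_{L-1}$ are positive diagonal matrices and $D_0,D_L$ are identities. This group has dimension $(L-1)K$ and is not compact. Its invariance gap is unbounded even at fixed width, because every rescaled copy of the prior has $R=0$. The collapse nevertheless persists.

\begin{thm}[Rescaling does not explain the collapse]\label{thm:rescaling}
Let $G$ be the rescaling group, and consider any sequence of mean-field distributions with $R(q_0)=O(1)$. There are a bounded sequence $\alpha_K\in\R^c$ and couplings of $f\sim q_0$ with $f^0\sim p$ such that, for every input $x$,
\[
f(x)-f^0(x)-(1-\lambda)\,|x|\,\alpha_K\longrightarrow0\quad\text{in probability.}
\]
\end{thm}

By \eqref{eq:databound}, the theorem applies to optimal sequences. It also applies to maximisers of the standard ELBO, since $R(q_0)\le\kld{q_0}{p}$. In both cases a wide ReLU network keeps its prior uncertainty and makes the same prediction at all inputs of equal norm. A wide linear network ignores the data altogether.

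The proof (App.~\ref{app:rescaling}) uses two invariant statistics: the signs of the weights, and a weighted sum of their log-magnitudes. Together they force a rescaled copy of $q_0$ to lie within bounded Wasserstein distance of the prior.

\section{Rotation invariance in linear networks}\label{sec:rotation}
\paragraph{Likelihood model.}
Now let $\lambda=1$, so that $f(x)=Bx$ with
\[
B=K^{-(L-1)/2}\,W_L\cdots W_1\in\R^{c\times d}.
\]
Taking the basis vectors as inputs, we may let $\ell$ be any continuous function of $B$ that satisfies \eqref{eq:likelihood}. Thus $B$ can be one block of a nonlinear model. For example, the query and key matrices of an attention head enter through $W_Q\T W_K/\sqrt K$, which is the case $L=2$. The \emph{rotation group} consists of the maps $W_l\mapsto O_lW_lO_{l-1}\T$, where $O_1,\dots,O_{L-1}$ are orthogonal and $O_0,O_L$ are identities.

\paragraph{Posterior.}
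The prior law of $B$ converges to the standard Gaussian $\gamma$ on $\R^{c\times d}$. Hence $p(\D)\to Z:=\E_\gamma\ell$, and the posterior law $\pi_K$ of $B$ converges weakly to $\pi:=\ell\gamma/Z$. We measure the error of the corrected approximation over all weights:
\[
\Delta_K:=\inf_{q_0}\kld{\qMix}{p(\cdot\mid\D)}=\ln p(\D)-\sup_{q_0}\ELBO(\qMix).
\]
Without a correction, or with the rescaling correction, Theorem~\ref{thm:rescaling} shows that this error tends to $\kld{\gamma}{\pi}$, the error of the prior.

\subsection{Optimal invariance-abiding approximation}
For a matrix $A$, write $A^{\otimes2}=\vect(A)\vect(A)\T$.

\begin{definition}[Covariance cones]
For $L\ge3$, let $\Cone_L$ be the set of finite sums $\sum_k(u_kv_k\T)^{\otimes2}$ with $u_k\in\R^c$ and $v_k\in\R^d$. Let $\Cone_2$ be the set of such sums in which, for each $k$, at least one of $u_k,v_k$ is a coordinate vector.
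\end{definition}

These convex cones contain $I$. They are closed, because each is generated by a compact set of matrices of trace one. The cone $\Cone_3=\Cone_4=\cdots$ is the real version of the cone of separable states in quantum information \cite{werner}. Put
\[
\delta_L(\pi):=\inf\big\{\kld{\N(m,S)}{\pi}:\ m\in\R^{c\times d},\ S\in\Cone_L\big\}.
\]

\begin{thm}[Main theorem]\label{thm:main}
Let $L\ge2$, and let $G$ be the rotation group or any larger group of invariances.
\begin{enumerate}[label=(\alph*)]
\item For every likelihood, $\limsup_K\Delta_K\le\delta_L(\pi)$.
\item The following are equivalent, and $\liminf_K\Delta_K>0$ if they fail.
\begin{enumerate}[label=(\roman*)]
\item $\Delta_K\to0$.
\item For some sequence of mean-field distributions on networks of depth $L$, of any widths, the law of $B$ converges weakly to $\pi$.
\item $\pi$ is Gaussian and its covariance lies in $\Cone_L$.
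\end{enumerate}
\item If $\pi=\N(\mu,\Sigma)$, then $\Delta_K\to\delta_L(\pi)$. Along every optimal sequence the law of $B$ converges, with all moments, to $\N(\mu,S^*)$, where
\[
S^*=\operatorname*{argmin}_{S\in\Cone_L}\ \big\{\tr(\Sigma^{-1}S)-\ln\det S\big\}.
\]
No mean-field network of depth $L$ gives $B$ a law $\nu$ with $\kld{\nu}{\pi}<\delta_L(\pi)$.
\end{enumerate}
\end{thm}

Condition (ii) does not mention an objective. Its equivalence with (i) says that the invariance gap is the only obstacle between representing the posterior and finding it. Part (a) rests on the following statement, which does not involve the likelihood.

\begin{prop}\label{prop:achieve}
Let $G$ be the rotation group, $m\in\R^{c\times d}$, $\tau>0$ and $S\in\tau^2I+\Cone_L$. There are mean-field distributions under which $B$ converges in law to $\N(m,S)$ and
\[
\limsup_K R(q_0)\le\kld{\N(m,S)}{\gamma}.
\]
\end{prop}

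If a model has several linear blocks with disjoint weights, their regularisers add. The proposition then applies to all blocks at once, for instance to all query--key and output--value products of a transformer with wide heads.

\paragraph{One hidden layer.}
For $c=1$, the cone $\Cone_2$ contains every covariance matrix. The corrected mean-field approximation is then asymptotically at least as good as full-covariance Gaussian inference on $B$, for every likelihood. For regression with several outputs and independent Gaussian noise, the rows of $B$ are independent under $\pi$. Hence $\Sigma\in\Cone_2$ and $\Delta_K\to0$.

\paragraph{Two hidden layers.}
Suppose the outputs have a common noise covariance $\Psi$. Then $\Sigma$ has an eigenbasis of matrices $uv\T$, where $u$ is an eigenvector of $\Psi$ and $v$ is an eigenvector of $\sum_nx^{(n)}(x^{(n)})\T$. So $\Delta_K\to0$ for $L\ge3$. One hidden layer need not suffice, because $\Cov(B_{11},B_{22})=0$ on $\Cone_2$. For $c=d=2$ and the single input $(1,1)\T$, the posterior value of this covariance is $-[(\Psi+2I)^{-1}]_{12}$, which is nonzero unless $\Psi$ is diagonal.

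\paragraph{A posterior beyond every depth.}
Let $c=d\ge2$, and let $P_+$ and $P_-$ project onto the symmetric and antisymmetric matrices. Take $\ell(B)=\exp(-N|P_+B|^2/2)$, so that only the symmetric part is observed. Since $|P_+uv\T|^2-|P_-uv\T|^2=(u\T v)^2$, every $S\in\Cone_L$ has $\tr(P_-S)\le\tr(P_+S)$. Optimality of $S^*$ along its own ray gives $\tr(\Sigma^{-1}S^*)=d^2$. Therefore
\[
\tr(P_-S^*)\le\frac{d^2}{N+1},\qquad\text{whereas}\qquad\tr(P_-\Sigma)=\frac{d(d-1)}2 .
\]
At every depth, the corrected optimum becomes confident about directions on which the data are silent.

\subsection{A closed-form objective}\label{sec:closed}
The constructions use the following building block. Let $M$ be an $n\times r$ matrix with $M\T M=I$, and let $E$ be an $n\times r$ standard Gaussian matrix. The \emph{pinned matrix} is
\begin{equation}\label{eq:pinned}
X[M]:=\begin{bmatrix}\sqrt K\,M+E/\sqrt2\\ 0\end{bmatrix}\in\R^{K\times r}.
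\end{equation}
Its entries are independent, and it carries a signal along known directions with vanishing relative noise. The standard ELBO charges $rK/2$ for its mean alone. The corrected ELBO charges only for its Gram matrix, which has almost the prior law, and the cost falls to $O(1/K)$ (App.~\ref{app:upper}). The zero variances can be made positive without increasing $R$ (Lemma~\ref{lem:smooth}).

Take $W_1=X[O]$ with $O$ an orthogonal $d\times d$ matrix. For $1<l<L$, let the first $d$ columns of $W_l$ be a copy of $X[I_d]$. Let the first $d$ columns of $W_L$ be an arbitrary mean-field matrix $A$, and leave all other weights at the prior. The variational parameters are $O$ and the means and variances of $A$.

\begin{cor}\label{cor:closed}
For the rotation group, this family satisfies
\begin{equation}\label{eq:closed}
\ln p(\D)\ \ge\ \ELBO(\qMix)\ \ge\ \ELL(q_0)-\kld{A}{\gamma}-(L-1)\kappa_K ,
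\end{equation}
where $\kappa_K=O(1/K)$ depends only on $K$ and $d$. For regression with isotropic Gaussian noise and arbitrary inputs, the supremum of the right-hand side is $\ln p(\D)-O(1/K)$. In particular, $\Delta_K=O(1/K)$.
\end{cor}

The constant $\kappa_K$ plays no part in the optimisation. To train with \eqref{eq:closed}, one deletes the KL terms of the pinned weights from the standard ELBO.

\subsection{General likelihoods with one hidden layer}
For $L=2$ we can also identify the limit when $\pi$ is not Gaussian. Let $\omega(\Xi)\propto\exp(-\tr\Xi^2/4)$ be the Gaussian density on symmetric matrices with variance $2$ on the diagonal and $1$ off it. For matrices of order $c+d$, let $\Pi(\Xi)=\ell(\Xi_{12})\,\omega(\Xi)/Z$, where $\Xi_{12}$ is the upper right $c\times d$ block. Let $\mathcal F$ be the set of laws of
\[
Q+\tau\Omega+Y_1\T Y_1 .
\]
Here $Q$ is a constant symmetric matrix, $\tau>0$, $\Omega\sim\omega$, and $Y_1$ is an independent mean-field matrix with $c+d$ columns and any number of rows.

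\begin{thm}\label{thm:shallow}
For $L=2$, the rotation group and every likelihood, $\Delta_K\to\inf_{\nu\in\mathcal F}\kld{\nu}{\Pi}$.
\end{thm}

In the wide limit, corrected mean-field inference for a matrix factorisation thus attains the same bound as variational inference on its Gram matrix, with a family of Gaussian-plus-Wishart type.

\section{Related work}
The closest work is \cite{kurle}, from which we take the question and the identity \eqref{eq:gap}. \citet{moore} introduced symmetrised variational families and applied them to rotations in matrix factorisation, where they removed the shrinkage analysed by \citet{nakajima} in experiments. \citet{gelberg} estimate the correction for permutations and show that it improves the fit at fixed variational parameters. \citet{zhang} describe the optima of wide variational linear networks and study a different remedy, likelihood tempering. We know of no earlier result that determines the wide-limit optimum of an ELBO corrected for rotations or rescalings.

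Measuring the KL divergence modulo invariances has also been proposed for PAC-Bayes bounds \cite{rouchouse,honavar}, and \citet{pal} construct a Laplace approximation that respects rescaling. Theorem~\ref{thm:rescaling} limits what accounting for rescaling can do for wide mean-field posteriors. Its last step is a perturbation argument of the kind used in \cite{coker}.

\citet{farquhar} showed that three mean-field linear layers can represent matrix normal distributions, whose covariances are single Kronecker products. Theorem~\ref{thm:main} identifies all representable posteriors and an objective that finds them. Its Gaussianity statement is related to the description of limits of Gaussian polynomials by \citet{herry}; we give a direct proof.

Pinning is suggested by the classical reductions of Gaussian matrices to triangular or bidiagonal form with independent entries \cite{dumitriu}. \citet{ober} use the triangular form to build variational families directly on Gram matrices. Entropic Gaussian approximation of Wishart matrices is studied in \cite{bubeck}.

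\section{Conclusion}
The two basic continuous invariances of layered models have opposite roles in the collapse of mean-field inference. Rescaling produces an unbounded invariance gap, yet correcting for it leaves the collapse in place. In linear networks, correcting for rotations recovers every posterior that the family can represent. For Gaussian posteriors the only remaining error is the restriction of the covariance to $\Cone_L$, and depth beyond two hidden layers does not reduce it.

Our results concern global optima, with the depth, the dataset and the outer dimensions fixed. In particular, they do not cover attention heads that are narrower than their inputs. The limit of $\Delta_K$ for non-Gaussian posteriors and $L\ge3$ also remains open.

\appendix

\section{Notation and standard facts}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_s$ for the $L^s$ norm, $e_i$ for coordinate vectors and $\epsilon$ for a standard Gaussian scalar. Entropy is denoted by $\Ent$ and mutual information by $\mathrm I$. Inside a KL divergence, a random variable stands for its law. We use three groups of facts.
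\begin{enumerate}[label=(F\arabic*)]
\item A tight sequence of polynomials of bounded degree in Gaussian variables is bounded in every $L^s$, $s<\infty$. This follows from hypercontractivity and the Paley--Zygmund inequality \cite[Ch.~5--6]{janson}. If such a sequence converges in law, then expectations of continuous functions of polynomial growth converge.
\item A nonzero polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\Pr(|P|\le\eta\|P\|_2)\le Ck\eta^{1/k}$, with $C$ absolute \cite{carbery}. Hence $\E\ln^2(|P|/\|P\|_2)$ is bounded in terms of $k$ alone.
\item KL divergence is convex and jointly lower semicontinuous under weak convergence. In particular, mutual information is lower semicontinuous. The Donsker--Varadhan inequality states that $\E_qT\le\kld{q}{p}+\ln\E_pe^T$. It implies that laws at bounded divergence from a tight sequence are tight.
\end{enumerate}

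\section{Rescaling invariance in ReLU networks}\label{app:rescaling}
\begin{proof}[Proof of Theorem~\ref{thm:rescaling}]
Index the weights by $i$. Write $w_i=m_i+s_i\epsilon_i$ under $q_0$, and put $t_i=m_i/s_i$.

\emph{Step 1: signs.} The signs of the weights are invariant, and they are independent under both $q_0$ and $p$. With $\Phi$ the Gaussian distribution function, Pinsker's inequality gives $\sum_i2(\Phi(t_i)-\frac12)^2\le R(q_0)$. Hence
\begin{equation}\label{eq:signs}
\sum_i\min(t_i^2,1)=O(1).
\end{equation}

\emph{Step 2: magnitudes.} Put
\[
a_i:=\E_{q_0}\ln|w_i|-\E\ln|\epsilon|=\ln s_i+\psi(t_i),\qquad\psi(t):=\E\ln|t+\epsilon|-\E\ln|\epsilon| .
\]
The function $\psi$ is smooth and even, with $\psi(0)=0$. So $\psi(t)=O(t^2)$ for $|t|\le1$. For $|t|\ge1$, the difference $\psi(t)-\ln|t|$ is bounded.

The group acts on the vector $(\ln|w_i|)_i$ by adding an arbitrary element of a linear subspace $\mathcal U$. A fixed rescaling maps $q_0$ to a mean-field distribution with the same $t_i$, the same $R$ and the same law of $f$. We may therefore assume that $a\perp\mathcal U$. If $a\ne0$, put $b=a/(2|a|)$. The statistic
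\[
T=\sum_ib_i\big(\ln|w_i|-\E\ln|\epsilon|\big)
\]
is invariant, and $\E_{q_0}T=|a|/2$. The cumulant generating function of $\ln|\epsilon|-\E\ln|\epsilon|$ is finite on $(-1,\infty)$, so it is at most $Cu^2$ for $|u|\le\frac12$. Thus $\ln\E_pe^T\le C/4$. Applying (F3) to the laws of $T$ gives $|a|\le2R(q_0)+C/2=O(1)$.

Over the indices with $|t_i|\le1$, this and \eqref{eq:signs} give $\sum(\ln s_i)^2=O(1)$. These $s_i$ are therefore bounded, and $\sum m_i^2=\sum s_i^2t_i^2=O(1)$. By \eqref{eq:signs} there are $O(1)$ other indices. Each of them has $\ln|m_i|=a_i+O(1)$ and $s_i<|m_i|$. Altogether,
\begin{equation}\label{eq:wasserstein}
\sum_i\big(m_i^2+(s_i-1)^2\big)=O(1).
\end{equation}

\emph{Step 3: the network.} Let $W_l^0$ have the entries $\epsilon_i$, and let $z_l^0$ and $f^0$ be the resulting prior network. Write $O_P$ for bounds in probability. By \eqref{eq:wasserstein}, $|W_l-W_l^0|=O_P(1)$. The operator norm of $W_l^0$ and the norm $|z_l^0|$ are $O_P(\sqrt K)$. Since $h$ is $1$-Lipschitz, induction on $l$ gives $|z_l-z_l^0|=O_P(1)$.

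With $z=z_{L-1}$, $z^0=z^0_{L-1}$ and $\bar W=\E W_L$, we have
\[
\sqrt K\,(f-f^0)=W_L^0(z-z^0)+(W_L-W_L^0)(z-z^0)+(W_L-W_L^0-\bar W)z^0+\bar Wz^0 .
\]
The first term is $O_P(1)$ because $W_L^0$ has $c$ rows and is independent of $z-z^0$. The second is a product of $O_P(1)$ factors. The third has second moment $O(\sum_i(s_i-1)^2)=O(1)$.

Given the preceding layers, the entries of $z^0$ are independent copies of $\rho\,h(\epsilon)$. Here $\rho=|x|$ if $L=2$, and $\rho=|z^0_{L-2}|/\sqrt K$ otherwise. By the law of large numbers, $\rho\to\beta|x|$ in probability, where $\beta=((1+\lambda^2)/2)^{(L-2)/2}$. Since $\E h(\epsilon)=(1-\lambda)/\sqrt{2\pi}$ and $|\bar W|=O(1)$, the last term equals $\rho(1-\lambda)\bar W\mathbf 1/\sqrt{2\pi}+O_P(1)$. The theorem follows with $\alpha_K=\beta\bar W\mathbf 1/\sqrt{2\pi K}$, which is bounded.
\end{proof}

\section{Upper bounds on the rotation-corrected regulariser}\label{app:upper}
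In this appendix $G$ is the rotation group. For any law $q$ on weight space, let $\bar q$ be its Haar mixture and put $R(q)=\kld{\bar q}{p}$. This agrees with Sec.~\ref{sec:group} for mean-field distributions. Applying a random rotation to the weights does not change $\bar q$, even if the rotation depends on the weights.

\subsection{Three lemmas}
\begin{lemma}[Zero variances are harmless]\label{lem:smooth}
Let $q$ be a diagonal Gaussian, possibly with zero variances. For $0<\eta<1$, let $q^\eta$ be the law of $\sqrt{1-\eta^2}\,w+\eta w'$, where $w\sim q$ and $w'\sim p$ are independent. Then $q^\eta$ is mean-field and $R(q^\eta)\le R(q)$. As $\eta\to0$, the law of $B$ and the expected log-likelihood converge to those under $q$.
\end{lemma}
\begin{proof}
The smoothing kernel preserves $p$ and commutes with rotations, so the inequality follows from data processing. The limits follow from continuity and (F1).
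\end{proof}

For a random $K\times r$ matrix $X$ and an independent Haar orthogonal matrix $O$, let $\kappa(X)$ be the divergence of $OX$ from a standard Gaussian matrix. Given their Gram matrices, both are uniform on an orbit. Hence
\[
\kappa(X)=\kld{X\T X}{\mathrm{Wishart}_r(K)} .
\]

\begin{lemma}[All layers but one pay only for a Gram matrix]\label{lem:chain}
Let $j\in\{L-1,L\}$, and suppose that the matrices $W_l$, $l\ne j$, are independent under $q$. For $l<j$, let $X_l$ be the first $d$ columns of $W_l$, and suppose that any other columns are standard Gaussian and independent of $X_l$. If $j=L-1$, put $X_L=W_L\T$. Then
\[
R(q)\le\sum_{l\ne j}\kappa(X_l)+\E\,\kld{\mathrm{law}\big(W_j\mid (W_l)_{l\ne j}\big)}{\N(0,I)} .
\]
\end{lemma}
\begin{proof}
Let $W_l'=O_lW_lO_{l-1}\T$ with independent Haar matrices $O_1,\dots,O_{L-1}$. Apply the chain rule, revealing the $W_l'$ with $l\ne j$ in increasing order and $W_j'$ last. By convexity, conditioning on more can only increase each term.

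For $l<j$, condition on all $O_i$ and $W_i$ with $i<l$. The fixed factor $O_{l-1}\T$ preserves the prior. The matrix $O_lW_l$ consists of $O_lX_l$ and independent standard Gaussian columns, so the term is $\kappa(X_l)$. If $j=L-1$, then $W_L'=W_LO_{L-1}\T$ is independent of the matrices revealed before it, and it contributes $\kappa(X_L)$. For $W_j'$, condition on all rotations and all other weights.
\end{proof}

\begin{lemma}[Cost of a Gram matrix]\label{lem:gram}
Let $M\in\R^{n\times r}$ satisfy $M\T M=I$. Let $Y$ and $Y_1$ be independent, possibly degenerate Gaussian matrices of sizes $n\times r$ and $n_1\times r$. None of these depends on $K$. Suppose that $\Xi=M\T Y+Y\T M$ has a density on the symmetric matrices. Form $X\in\R^{K\times r}$ by stacking $\sqrt KM+Y$, then $K^{1/4}Y_1$, then zeros. Then
\[
\limsup_K\kappa(X)\le\kld{\Xi+Y_1\T Y_1}{\omega}.
\]
If $Y_1=0$ and $\E Y=0$, then $\kappa(X)\le\kld{\Xi}{\omega}+O(1/K)$. In particular, $\kappa(X[M])=O(1/K)$.
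\end{lemma}
\begin{proof}
Put $t=K^{-1/2}$, $\Xi_t=\Xi+tY\T Y$ and $\Gamma_t=\Xi_t+Y_1\T Y_1$. Then $\Gamma_t=t(X\T X-KI)$. If $\omega_K$ is the Wishart density under the same normalisation, then
\begin{equation}\label{eq:kappa}
\kappa(X)=-\Ent(\Gamma_t)-\E\ln\omega_K(\Gamma_t).
\end{equation}
Write $Y$ as an affine function of a standard Gaussian vector $(\xi,\xi')$, chosen so that $\Xi$ is an invertible affine function of $\xi\in\R^D$ alone, where $D=r(r+1)/2$. Let $\mathcal E$ be the event that $|\xi|$, $|\xi'|$ and $|Y_1|$ are at most $K^{1/8}$. Then $\Pr(\mathcal E^c)$ decays faster than any power of $K$.

\emph{Entropy.} The Jacobian determinant of $\xi\mapsto\Xi_t$ is $J_t=J_0\det(I+t\Lambda(Y))$, where $J_0\ne0$ is a constant and $\Lambda$ is linear. For large $K$ it is a nonzero polynomial, so it is almost surely nonzero. Given $\xi'$, the density of $\Xi_t$ is the sum over preimages of the density of $\xi$ divided by $|J_t|$. The share of each term in this sum is the conditional probability of that preimage. Taking logarithms gives
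\[
\Ent(\Xi_t)\ge\Ent(\Xi_t\mid\xi')=\Ent(\Xi)+\E\ln|J_t/J_0|-\Ent(\xi\mid\Xi_t,\xi'),
\]
where the last entropy is discrete.

On $\mathcal E$ we have $|t\Lambda(Y)|<\frac12$ for large $K$, so the map is injective there for fixed $\xi'$. Everywhere, B\'ezout's theorem allows at most $2^D$ nonsingular preimages. The last entropy is therefore at most $\Ent(\mathbf 1_{\mathcal E})+\Pr(\mathcal E^c)D\ln2=O(1/K)$.

On $\mathcal E$ we also have $\ln|J_t/J_0|=t\tr\Lambda(Y)+O(t^2|Y|^2)$. Since $J_t/J_0\to1$ in $L^2$, (F2) and the Cauchy--Schwarz inequality make the contribution of $\mathcal E^c$ negligible. Hence
\begin{equation}\label{eq:entropy}
\Ent(\Xi_t)\ge\Ent(\Xi)+t\tr\Lambda(\E Y)-O(1/K).
\end{equation}
Moreover, $\Ent(\Gamma_t)=\Ent(\Xi_t)+\mathrm I(Y_1;\Gamma_t)$, and the same identity holds at $t=0$. By (F3), $\liminf\Ent(\Gamma_t)\ge\Ent(\Gamma_0)$.

\emph{Cross-entropy.} The Wishart density gives
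\[
\ln\omega_K(\Gamma)=\ln\omega_K(0)+\tfrac{K-r-1}2\ln\det(I+t\Gamma)-\tfrac1{2t}\tr\Gamma ,
\]
and Stirling's formula gives $\ln\omega_K(0)=\ln\omega(0)+O(1/K)$. On $\mathcal E$ we have $t|\Gamma_t|=O(K^{-1/4})$, so
\[
\ln\omega_K(\Gamma_t)=\ln\omega(\Gamma_t)+t\big(\tfrac16\tr\Gamma_t^3-\tfrac{r+1}2\tr\Gamma_t\big)+O\big(t^2(1+|\Gamma_t|^4)\big).
\]
The event $\mathcal E^c$ is again negligible, by (F2) applied to $\det(I+t\Gamma_t)$. Thus $\E\ln\omega_K(\Gamma_t)=\E\ln\omega(\Gamma_0)+O(t)$, and \eqref{eq:kappa} gives the first claim.

If $Y_1=0$, the coefficient of $t$ in the cross-entropy is the expectation of an odd polynomial in $Y$. It vanishes when $\E Y=0$, as does the coefficient of $t$ in \eqref{eq:entropy}. This proves the second claim. For a pinned matrix, $Y=E/\sqrt2$ and $\Xi\sim\omega$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:achieve}}
By Lemma~\ref{lem:smooth}, with $\eta$ tending to zero fast enough, we may use zero variances.

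\paragraph{One hidden layer.}
Put $X=[W_2\T,\,W_1]\in\R^{K\times(c+d)}$. Then $R(q_0)=\kappa(X)$, and $B$ is the upper right block of $(X\T X-KI)/\sqrt K$. Let $\Xi$ be a symmetric Gaussian matrix with upper right block $\N(m,S)$, and with diagonal blocks that are independent of it and distributed as under $\omega$. Then $\kld{\Xi}{\omega}=\kld{\N(m,S)}{\gamma}$. Because $S\in\Cone_2$, we can write
\[
\Xi=\E\Xi+\sum_k\epsilon_k\big(b_ke_{i_k}\T+e_{i_k}b_k\T\big)
\]
with finitely many vectors $b_k$ and independent standard Gaussians $\epsilon_k$. There is one term for each generator in $S$ and one for each free entry of the diagonal blocks.

Choose $\beta>0$ with $\beta^2\sum_kb_kb_k\T\preceq I$. Let $M$ have the rows $\beta b_k\T$, followed by the rows of $(I-\beta^2\sum_kb_kb_k\T)^{1/2}$, so that $M\T M=I$. Put
\[
Y=\tfrac12M\,\E\Xi+\beta^{-1}\sum_k\epsilon_ke_ke_{i_k}\T .
\]
The entries of $Y$ are independent, and $M\T Y+Y\T M=\Xi$. Let $X$ be $\sqrt KM+Y$ padded with zeros. Then $B\to\Xi_{12}$, and Lemma~\ref{lem:gram} bounds $\kappa(X)$ as required.

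\paragraph{Two or more hidden layers.}
Write $S=\tau^2I+\sum_{k=1}^n\sigma_k^2(u_kv_k\T)^{\otimes2}$. We may shrink the vectors while enlarging the $\sigma_k$, and then append terms with $\sigma_k=0$. In this way we arrange that $\sum_ku_ku_k\T=I_c$ and $\sum_kv_kv_k\T=I_d$. Let $U$ and $V$ have the rows $u_k\T$ and $v_k\T$.

In the setting of Lemma~\ref{lem:chain} with $j=L-1$, take independent pinned matrices
\[
X_l=X[I_d]\quad(l<L-2),\qquad X_{L-2}=X[V],\qquad X_L=X[U].
\]
Let the upper left $n\times n$ block $A$ of $W_{L-1}$ have mean $UmV\T$ and independent entries. Their variances are $\tau^2+\sigma_k^2$ at position $(k,k)$ and $\tau^2$ elsewhere. All remaining weights follow the prior. This distribution is mean-field. By \eqref{eq:pinned}, $B-U\T AV\to0$ in probability, and $U\T AV\sim\N(m,S)$.

The pinned layers cost $O(1/K)$. Applied directly, Lemma~\ref{lem:chain} would charge for all of $A$. We first use the remaining freedom to hide the part of $A$ that does not affect $B$, by a soft-covering argument.

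Condition on the $X_l$. Let $\hat U$ and $\hat V$ be the orthonormal polar factors of the nonzero blocks of $X_L$ and $X_{L-2}$. They converge in probability to $U$ and $V$. In hidden layer $L-1$, choose an orthonormal basis that starts with the columns of $\hat U$, completes them within the first $n$ coordinates, and continues with $e_{n+1},\dots,e_K$. Do the same with $\hat V$ in hidden layer $L-2$. In these bases $W_{L-1}$ has three parts: the corner $A_0=\hat U\T A\hat V$, the other entries $A_1$ of the $n\times n$ block, and independent standard Gaussians.

Let $n_K=\lfloor K/n\rfloor$, and draw $J$ uniformly from $\{0,\dots,n_K-1\}$. Exchange basis vectors $i$ and $Jn+i$ for $c<i\le n$ in layer $L-1$, and for $d<i\le n$ in layer $L-2$. This is an element of $G$, so it does not change $R$. It fixes every $X_l$. The other columns of $W_{L-2}$ remain standard Gaussian and independent of everything else. Lemma~\ref{lem:chain} therefore applies to the transformed law.

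The exchange keeps $A_0$ in place and moves $A_1$ to one of $n_K$ disjoint sets of positions. Let $A^{(i)}$ denote the entries in the $i$th set. Let $\rho(A_0)$ and $\rho(A_1\mid A_0)$ be the densities of $A_0$, and of $A_1$ given $A_0$, relative to standard Gaussians. The conditional density of the transformed $W_{L-1}$, relative to its prior, is
\[
\rho(A_0)\cdot\frac1{n_K}\sum_i\rho\big(A^{(i)}\mid A_0\big).
\]
Given $(J,A_0,A_1)$, each term with $i\ne J$ has mean one. By Jensen's inequality, the last term in Lemma~\ref{lem:chain} is at most
\begin{equation}\label{eq:cover}
\E\ln\rho(A_0)+\E\ln\big(1+\rho(A_1\mid A_0)/n_K\big).
\end{equation}
For any choice of bases, $(A_0,A_1)$ is Gaussian with a mean of norm $|m|$ and with covariance eigenvalues in $[\tau^2,\tau^2+\max_k\sigma_k^2]$. Hence $\ln\rho(A_1\mid A_0)\le C(1+|A|^2)$ uniformly, and the second term of \eqref{eq:cover} vanishes by dominated convergence. The first term is the expectation of a bounded continuous function of $(\hat U,\hat V)$, so it tends to $\kld{\N(m,S)}{\gamma}$. \qed

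\section{Laws that mean-field linear networks can represent}\label{app:lower}
\begin{lemma}\label{lem:cov}
Under every mean-field distribution, at any widths, $\Cov(B)\in\Cone_L$.
\end{lemma}
\begin{proof}
Write $W_l=\E W_l+\sum_{i,j}s_{lij}\epsilon_{lij}e_ie_j\T$ and expand the product. Then $B-\E B$ is a combination of distinct nonconstant monomials, each with at most one $\epsilon$ from each layer. These monomials are orthonormal, so $\Cov(B)$ is the sum of $A^{\otimes2}$ over their coefficients $A$. Each coefficient is a single matrix product that contains a factor $e_ie_j\T$, and so has the form $uv\T$. If $L=2$, this factor is the first or the last, and $u$ or $v$ can be taken to be a coordinate vector.
\end{proof}

\begin{lemma}\label{lem:gauss}
Suppose that, along a sequence of mean-field networks of depth $L$, the law of $B$ converges weakly to a law $\pi$ with bounded density relative to $\gamma$. Then $\pi$ is Gaussian.
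\end{lemma}
\begin{proof}
We first show that every polynomial $P$ of degree at most $k$ in a standard Gaussian vector $\xi$ satisfies
\begin{equation}\label{eq:bernstein}
\|\epsilon\|_s\sqrt{\Var P}\le C_k\|P\|_s\qquad(s\ge2),
\end{equation}
where $C_k$ depends on neither $s$ nor the dimension. Let $\xi'$ be an independent copy of $\xi$. The function $\theta\mapsto P(\xi\cos\theta+\xi'\sin\theta)$ is a trigonometric polynomial of degree at most $k$. Its derivative at zero, $\nabla P(\xi)\T\xi'$, is thus a fixed linear combination of its values at $2k+1$ equally spaced points. Each of these values has the law of $P(\xi)$. Hence
\[
\|\epsilon\|_s\,\big\||\nabla P|\big\|_s=\|\nabla P(\xi)\T\xi'\|_s\le C_k\|P\|_s ,
\]
and the Gaussian Poincar\'e inequality gives \eqref{eq:bernstein}.

Now let $T$ be a fixed linear functional of $B$. By (F1) and the bound on the density of $\pi$, there is a constant $C$ such that $\limsup\|T\|_s\le C\|\epsilon\|_s$ for all $s\ge2$. Put
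\[
T_l=\E[T\mid W_1,\dots,W_l]-\E[T\mid W_1,\dots,W_{l-1}].
\]
Given the earlier layers, $T_l$ is a centred Gaussian. Its variance $P_l$ is a polynomial of degree at most $2L$ in those layers. Thus
\[
\|\epsilon\|_{2s}\,\|P_l\|_s^{1/2}=\|T_l\|_{2s}\le2\|T\|_{2s},
\]
and so $\limsup\|P_l\|_s\le4C^2$ for every $s$. Since $\|\epsilon\|_s\to\infty$ as $s\to\infty$, \eqref{eq:bernstein} forces $\Var P_l\to0$. Integrating out $W_L,\dots,W_1$ in turn gives, for real $u$,
\[
\Big|\E e^{\mathrm iu(T-\E T)}-e^{-u^2\sum_l\E P_l/2}\Big|\le\frac{u^2}2\sum_l\E|P_l-\E P_l|\longrightarrow0 .
\]
Both $\E T$ and $\sum_l\E P_l=\Var T$ converge. Every linear functional is therefore Gaussian under $\pi$.
\end{proof}

\section{Optima of the rotation-corrected ELBO}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enlarging $G$ can only decrease $R$ and $\Delta_K$, so upper bounds need only be proved for rotations. For every group, the law $\nu_K$ of $B$ under $q_0$ satisfies
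\begin{equation}\label{eq:dpi}
\kld{\nu_K}{\pi_K}\le\kld{\qMix}{p(\cdot\mid\D)} .
\end{equation}

(a) For $S\in\tau^2I+\Cone_L$, Proposition~\ref{prop:achieve} and (F1) give a sequence with
\[
\liminf_K\ELBO(\qMix)\ge\E_{\N(m,S)}\ln\ell-\kld{\N(m,S)}{\gamma}=\ln Z-\kld{\N(m,S)}{\pi}.
\]
The right-hand side is continuous in $S$ on the positive definite matrices, and singular $S$ do not contribute to $\delta_L(\pi)$. Let $\tau\to0$ and use $p(\D)\to Z$.

(b) Part (a) shows that (iii) implies (i). If $\Delta_K\to0$ along a subsequence, then \eqref{eq:dpi}, Pinsker's inequality and $\pi_K\to\pi$ give (ii). Under (ii), Lemma~\ref{lem:gauss} shows that $\pi$ is Gaussian, because $\ell$ is bounded. Its covariance lies in the closed cone $\Cone_L$ by Lemma~\ref{lem:cov} and (F1).

(c) The objective that defines $S^*$ is strictly convex, and it tends to infinity as $S$ becomes singular or unbounded. So $S^*$ exists and is unique. Let $\nu$ be a law with covariance in $\Cone_L$ and $\kld{\nu}{\pi}<\infty$, and let $\tilde\nu$ be the Gaussian with the same mean and covariance. Since $\ln(\tilde\nu/\pi)$ is quadratic,
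\begin{equation}\label{eq:pythagoras}
\kld{\nu}{\pi}=\kld{\nu}{\tilde\nu}+\kld{\tilde\nu}{\pi}\ge\delta_L(\pi),
\end{equation}
with equality only for $\nu=\N(\mu,S^*)$. With Lemma~\ref{lem:cov}, this proves the last assertion.

Along an optimal sequence, the right-hand side of \eqref{eq:dpi} is $\Delta_K+o(1)$, which is bounded by (a). So $(\nu_K)$ is tight by (F3). Let $\nu$ be its limit along any convergent subsequence. The covariance of $\nu$ lies in $\Cone_L$, by Lemma~\ref{lem:cov} and (F1). Along that subsequence, \eqref{eq:pythagoras}, (F3) and (a) give
\[
\delta_L(\pi)\le\kld{\nu}{\pi}\le\liminf\Delta_K\le\limsup\Delta_K\le\delta_L(\pi).
\]
Hence $\nu=\N(\mu,S^*)$ and $\Delta_K\to\delta_L(\pi)$. Moments converge by (F1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
The Gram matrices of $X[O]$ and $X[I_d]$ have the same law. Lemma~\ref{lem:chain} with $j=L$ therefore gives \eqref{eq:closed} with $\kappa_K=\kappa(X[I_d])$, which is $O(1/K)$ by Lemma~\ref{lem:gram}.

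In regression with isotropic noise, the rows of $B$ are independent under $\pi$ and share a covariance $\Sigma_x$. Choose $O$ so that $O\Sigma_xO\T$ is diagonal. Then there is a mean-field $A$ with $AO\sim\pi$, and $\kld{A}{\gamma}=\kld{\pi}{\gamma}$. By \eqref{eq:pinned}, $\E[B\mid A]=AO$ and $\E|B-AO|^2=O(1/K)$. As $\ln\ell$ is quadratic, the right-hand side of \eqref{eq:closed} is
\[
\E_\pi\ln\ell-\kld{\pi}{\gamma}-O(1/K)=\ln Z-O(1/K).
\]

It remains to compare $Z$ with $p(\D)$. Under the prior, put $H=K^{-(L-1)/2}W_{L-1}\cdots W_1$. Given $H$, the rows of $B$ are independent with law $\N(0,H\T H)$. Hence $p(\D)=\E\varphi(H\T H)$, where $\varphi$ is the Gaussian marginal likelihood as a function of the row covariance. Because the noise variance is positive, $\varphi$ has bounded second derivatives on the positive semidefinite matrices. Induction over the layers gives $\E H\T H=I$ and $\E|H\T H-I|^2=O(1/K)$. So $p(\D)=\varphi(I)+O(1/K)=Z+O(1/K)$. Lemma~\ref{lem:smooth} transfers the bound to $\Delta_K$.
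\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Put $X=[W_2\T,\,W_1]$ and $\Gamma=(X\T X-KI)/\sqrt K$, so that $B=\Gamma_{12}$ and $R(q_0)=\kappa(X)$. For a random symmetric matrix $\Xi$ with finite moments,
\begin{equation}\label{eq:Pi}
\kld{\Xi}{\Pi}=\kld{\Xi}{\omega}-\E\ln\ell(\Xi_{12})+\ln Z .
\end{equation}

For the upper bound, take a member of $\mathcal F$ with parameters $Q$, $\tau$ and $Y_1$. Use the matrix $X$ of Lemma~\ref{lem:gram} with $M=I$ and $Y=Q/2+\tau E/\sqrt2$. Its entries are independent, and $\Gamma$ converges in law to $Q+\tau\Omega+Y_1\T Y_1$. The bound follows from Lemmas~\ref{lem:smooth} and~\ref{lem:gram}, (F1) and \eqref{eq:Pi}.

For the lower bound, take an optimal sequence and a subsequence that attains $\liminf\Delta_K$. The posterior law of $\Gamma$ converges to $\Pi$ by the central limit theorem. By data processing and (F3), we may assume that $\Gamma$ converges in law under $q_0$ to some $\Xi$ with $\kld{\Xi}{\Pi}\le\liminf\Delta_K$.

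For $0<\tau<1$, put $\Gamma^\tau=\sqrt{1-\tau^2}\,\Gamma+\tau\Omega$, and define $\Xi^\tau$ in the same way. At every width, the law of $\Gamma^\tau$ lies in $\mathcal F$. Its entropy $\Ent(\tau\Omega)+\mathrm I(\Gamma;\Gamma^\tau)$ is lower semicontinuous by (F3), and $\E\ln\Pi(\Gamma^\tau)$ converges by (F1). Hence
\[
\inf_{\nu\in\mathcal F}\kld{\nu}{\Pi}\le\kld{\Xi^\tau}{\Pi}.
\]
The smoothing preserves $\omega$, so $\kld{\Xi^\tau}{\omega}\le\kld{\Xi}{\omega}$. Letting $\tau\to0$ in \eqref{eq:Pi} shows that the infimum is at most $\kld{\Xi}{\Pi}$.
\end{proof}

\end{document}
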